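# THE CRITICAL PARAMETER OF THE SUN–LIU CONJUGATE GRADIENT METHOD WITH THE GOLDSTEIN LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proposed the conjugate gradient parameter $\beta_k=\|g_k\|/(t\|d_{k-1}\|)$, $t>1$, and left the choice of $t$ open. We study the worst asymptotic convergence factor $R$ of their unmodified method. The worst case is taken over all Goldstein steps and all uniformly convex $C^2$ functions whose Hessian at the minimizer has condition number at most $\kappa$. When the two Goldstein constants are tuned to $\kappa$ and $\kappa\to\infty$, the gap $1-R$ has exact order $\kappa^{-1}$ for each $t>2$, exact order $\kappa^{-2/3}$ for $t=2$, and order at least $\kappa^{-0.99}$ for each $t<2$. Thus a power of $\kappa$ can be saved if and only if $t\le 2$. For quadratic functions and $t\ge2$ the convergence estimate holds from the first iteration. At $t=2$ it gives $O(\kappa^{2/3}\log(1/\epsilon))$ iterations, although every search direction lies within $30^\circ$ of the negative gradient.

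*Mathematics Subject Classification.* Primary 90C30; Secondary 90C25, 65K05.

*Key words and phrases.* Conjugate gradient method, Goldstein line search, linear convergence rate, condition number, billiards.

---

Let $f:\mathbb R^n\to\mathbb R$ be smooth, with gradient $g$. A conjugate gradient method for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{0.1}$$

produces iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{0.2}$$

where $g_k=g(x_k)$. Sun and Liu [1] take

$$\beta_k=\frac{\|g_k\|}{t\,\|d_{k-1}\|},\qquad t>1, \tag{0.3}$$

and accept any step $\alpha_k>0$ that passes the Goldstein test

$$\mu_2\alpha_kg_k^\top d_k\le f(x_k+\alpha_kd_k)-f(x_k)\le\mu_1\alpha_kg_k^\top d_k,\qquad 0<\mu_1<\mu_2<1. \tag{0.4}$$

The limiting value $t=1$ of (0.3) is the average direction strategy of subgradient optimization [2]. Sun and Liu prove R-linear convergence for uniformly convex functions, run their experiments with $t=2$, and ask how $t$ should be chosen.

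Their analysis treats the term $\beta_kd_{k-1}$ as a perturbation of the negative gradient. In terms of the condition number $\kappa$, it gives a convergence factor $1-c\mu_1/\kappa^2$, and the standard argument for directions satisfying an angle condition improves this to $1-c\mu_1/\kappa$ (compare [3]). Both bounds are best when $t\to\infty$, that is, when the memory term is removed.

Even with exact line search, an angle condition alone cannot improve on the order $\kappa$ of steepest descent [4]. Negative results for the classical conjugate gradient formulas and for the plane search are given in [5, 6]. The order $\sqrt\kappa$ is reached on quadratics by linear conjugate gradients and the heavy ball method [7], and on general strongly convex functions by a hybrid with Nesterov's method [8]. These methods impose no angle bound independent of $\kappa$. Gradient descent can also be accelerated by long steps that are not subject to a descent test [9].

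The method (0.2)–(0.4) has both a fixed angle bound and a descent test. Can its memory term nevertheless improve the dependence on $\kappa$, whichever admissible steps are taken, and for which $t$?

We show that it can exactly when $t\le2$. Let $R$ be the worst asymptotic convergence factor over uniformly convex $C^2$ functions, defined precisely in Section 1. Put

$$\Theta=\min\Big\{\mu_1,\frac1{\kappa\omega}\Big\},\qquad
\omega=\begin{cases}\mu_2,&1<t<2,\\ 1-(t-1)^{-2}+\sqrt{\mu_2},&t\ge2.\end{cases} \tag{0.5}$$

We prove the following.

1. For all parameters, $1-R\le48\,\Theta$.
2. If $t\ge2$ and $\mu_2\le1/4$, then $1-R\ge\Theta/9600$. On quadratics an estimate of this order holds from the first iteration.
3. If $1<t<2$, $\kappa\ge\kappa_0(t)$ and $\kappa^{-1/100}\le\mu_2\le\min\{2\mu_1,1/4\}$, then $1-R\ge c(t)\,\Theta$.

So for small comparable Goldstein constants and large $\kappa$, the gain over steepest descent has order $1/\mu_2$ if $t<2$, order $1/\sqrt{\mu_2}$ if $t=2$, and is bounded if $t>2$. At $t=2$ the best tuning gives exactly the order $\kappa^{2/3}$. We know of no earlier bound below the order $\kappa$ for this method.

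Small Goldstein constants force steps of almost twice the exact length. Such steps have been studied for steepest descent in [10, 11]. With memory, the iteration resembles a billiard in a level set. Our main quantity is the Joachimsthal integral of the billiard in an ellipsoid [12], and reflection laws that turn the ray towards the normal appear in [13]. We also use the classical device of adding a small position–velocity term to an energy, as in [14].

Section 1 states the algorithm and its basic properties. Section 2 proves a global estimate for $t\ge2$, and Section 3 bounds the linear convergence rate for all $t>1$. Section 4 gives matching examples, and Section 5 concludes.

## 1. Algorithm

The following assumption is in force throughout.

**(H)** $f$ is uniformly convex and twice continuously differentiable on $\mathbb R^n$.

We translate so that the minimizer is $0$ and $f(0)=0$, and write $f_k=f(x_k)$.

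**Algorithm 1.1** ([1]).

*Step 1.* Choose $x_1\in\mathbb R^n$, $t>1$ and $0<\mu_1<\mu_2<1$. Set $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise form $d_k$ from (0.2) and (0.3), and take any $\alpha_k>0$ satisfying (0.4).

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

Multiplying $f$ by a positive constant does not change the possible sequences $\{x_k\}$.

**Definition 1.1.** For $\kappa\ge1$, let $R=R(t,\mu_1,\mu_2,\kappa)$ be the supremum of

$$\limsup_{k\to\infty}\|x_k\|^{1/k}=\limsup_{k\to\infty}f_k^{1/(2k)}$$

over all $n$, all $f$ satisfying (H) for which $\nabla^2f(0)$ has condition number at most $\kappa$, and all runs of Algorithm 1.1. A finite run is given the value $0$, so only infinite runs need be considered.

Put

$$G_k=\|g_k\|,\quad u_k=\frac{g_k}{G_k},\quad v_k=\frac{d_k}{\|d_k\|},\quad h_k=\alpha_k\|d_k\|,\quad \rho_k=\frac{t\|d_k\|}{G_k}.$$

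The outgoing and incoming slopes at $x_k$ are

$$p_k=-g_k^\top v_k,\qquad q_k=g_k^\top v_{k-1},$$

and we write $e_k=q_{k+1}/p_k$. The algorithm becomes

$$x_{k+1}=x_k+h_kv_k,\qquad f_k-f_{k+1}=m_kh_kp_k,\qquad h_k>0,\quad m_k\in[\mu_1,\mu_2], \tag{1.1}$$

together with

$$\rho_kv_k=v_{k-1}-tu_k\qquad(k\ge2). \tag{1.2}$$

**Lemma 1.1.** *Let (1.2) hold and put $\xi=q_k/G_k$. Then*

$$\rho_k^2=1+t^2-2t\xi,\qquad \rho_kp_k=(t-\xi)G_k,\qquad G_k^2-p_k^2=\rho_k^{-2}(G_k^2-q_k^2). \tag{1.3}$$

*Moreover,*

$$t-1\le\rho_k\le t+1,\qquad p_k\ge\sqrt{1-t^{-2}}\;G_k, \tag{1.4}$$

*and*

$$p_k\ge\rho_k^{\nu}q_k,\qquad\text{where }\nu=4/t^2-1. \tag{1.5}$$

*Proof.* The first two identities follow from (1.2) by taking the squared norm and the inner product with $g_k$. The third follows from $\rho_k^2-(t-\xi)^2=1-\xi^2$. Since $|\xi|\le1$ and $\rho_k^2-t^2(1-\xi^2)=(1-t\xi)^2\ge0$, we obtain (1.4).

For (1.5) we may assume $q_k>0$. With $y=\ln\rho_k$, (1.3) gives

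$$\ln\frac{p_k}{q_k}=\ln\big(t^2-1+\exp(2y)\big)-\ln\big(t^2+1-\exp(2y)\big)-y.$$

The right side is convex in $y$ on the interval where $\exp(2y)<t^2+1$. At $y=0$ it has value $0$ and derivative $\nu$. Hence it is at least $\nu y$. □

**Lemma 1.2.** *If $\nabla^2f\preceq LI$ on the level set $\{f\le f_k\}$, then $h_k\ge2(1-m_k)p_k/L$. Furthermore, $x_k\to0$ and $e_k-(1-2m_k)\to0$. If $f$ is quadratic, then $e_k=1-2m_k$.*

*Proof.* Let $\varphi(s)=f(x_k+sv_k)$. By Taylor's theorem there are $s',s''\in(0,h_k)$ with

$$(1+e_k)p_k=h_k\varphi''(s'),\qquad 2(1-m_k)p_k=h_k\varphi''(s'').$$

This proves the first and last assertions. The set $\{f\le f_1\}$ is compact, so one $L$ serves for all $k$, and $f_k-f_{k+1}\ge2\mu_1(1-\mu_2)p_k^2/L$. Thus $p_k\to0$, and (1.4) gives $g_k\to0$ and $x_k\to0$. Finally, $\varphi''(s')/\varphi''(s'')\to1$ because the Hessian is continuous and positive definite. □

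**Remark 1.1.** On a quadratic, the limiting case $m_k=0$ moves along a chord of a level ellipsoid, and $q_{k+1}=p_k$. By (1.3), the turn at $x_k$ divides the sine of the angle to the normal by $\rho_k$. A ray arriving along the normal has $\rho_k=t-1$. Small angles are therefore contracted if $t>2$ and expanded if $t<2$. For $t=2$, a small angle $\psi$ becomes $\psi-\psi^3+O(\psi^5)$, so the turn is nearly a mirror reflection. This is why $t=2$ is critical.

## 2. Global convergence rate for $t\ge2$

In this section $t\ge2$ and $\mu_2\le1/4$. We assume that for some index $j$

$$\kappa^{-1}I\preceq\nabla^2f\preceq I\ \text{ on }\{f\le f_j\},\qquad 0\le1-e_k\le3m_k\ \text{ for all }k\ge j. \tag{2.1}$$

By Lemma 1.2, a suitably scaled quadratic of condition number at most $\kappa$ satisfies (2.1) with $j=1$. For $k\ge j$, the standard inequalities for smooth strongly convex functions and Lemma 1.2 give

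$$f_k\le x_k^\top g_k,\qquad\|x_k\|^2\le2\kappa f_k,\qquad G_k^2\le2f_k,\qquad h_k\ge p_k,\qquad e_k>0. \tag{2.2}$$

Let $\phi_0=1-(t-1)^{-2}$. By (0.5),

$$\Theta\le\mu_1,\qquad\Theta\kappa\phi_0\le1,\qquad\Theta\kappa\sqrt{\mu_2}\le1,\qquad\Theta\kappa^{2/3}\le1. \tag{2.3}$$

The last inequality holds because the first and third give $\Theta^3\kappa^2\le\mu_1/\mu_2$.

Set $\varepsilon=\Theta/250$ and $b=3\varepsilon\kappa^{2/3}$, so that $b\le3/250$. For a point $x$ and a unit vector $v$, define

$$V(x,v)=f(x)-\frac{a^2}{16}-b\,f(x)^{1/3}a^{4/3}+\varepsilon a\,x^\top v,\qquad a=|g(x)^\top v|.$$

By (2.2) and (2.3), for $k\ge j$,

$$|V(x_k,v)-f_k|\le\Big(\frac18+2b+2\varepsilon\sqrt\kappa\Big)f_k\le\frac{f_k}5. \tag{2.4}$$

We follow $V$ first through a turn and then along a step.

**Lemma 2.1.** *For $k>j$, we have $V(x_k,v_k)\le V(x_k,v_{k-1})-\varepsilon f_k/4$.*

*Proof.* We omit the index $k$ where possible. Write $v_{k-1}=\xi u+w$ with $w\perp u$. Here $0<\xi\le1$, because $e_{k-1}>0$. Since $t\ge2$, we have $\rho\ge1$. Put $\phi=1-\rho^{-2}$. By (1.3),

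$$P:=p^2-q^2=\phi\,G^2\|w\|^2\ge0.$$

Also

$$0\le\phi-\phi_0=\frac{2t(1-\xi)}{\rho^2(t-1)^2}\le4(1-\xi)\le4\|w\|^2.$$

Hence $(\phi-\phi_0)^2\le\phi(\phi-\phi_0)\le4P/G^2$, that is,

$$\phi\le\phi_0+2\sqrt P/G. \tag{2.5}$$

By (1.2), $v_k=-(p/G)u+w/\rho$, and so

$$pv_k-qv_{k-1}=-\frac{p^2+q^2}{G^2}\,g+\Big(\frac p\rho-q\Big)w. \tag{2.6}$$

Since $p\ge q>0$ and $\rho p=(t-\xi)G\ge G$, we have

$$q-\frac p\rho\le q\Big(1-\frac1\rho\Big)\le\phi G,\qquad \frac p\rho-q\le\frac{p-q}\rho=\frac P{\rho(p+q)}\le\frac PG\le\phi G.$$

Thus the last term of (2.6) has norm at most $\phi G\|w\|=\sqrt{\phi P}$. Put $Q=P/G^{2/3}$. By (2.5),

$$\sqrt{\phi P}\le\sqrt{\phi_0P}+\sqrt2\,Q^{3/4}.$$

By (1.4), $p^2\ge3G^2/4$. Taking the inner product of (2.6) with $x$ and using (2.2), we obtain

$$\begin{aligned}
x^\top(pv_k-qv_{k-1})&\le-\tfrac34f+\sqrt{2\kappa f\phi_0P}+2f^{1/4}\big(\kappa^{2/3}f^{1/3}Q\big)^{3/4}\\
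&\le-\tfrac14f+2\kappa\phi_0P+2\kappa^{2/3}f^{1/3}Q.
\end{aligned}$$

The second line uses Young's inequality in the forms $\sqrt{fB}\le f/4+B$ and $2f^{1/4}B^{3/4}\le f/4+2B$.

Concavity of $s\mapsto s^{2/3}$ gives $p^{4/3}-q^{4/3}\ge\frac23P/p^{2/3}\ge\frac23Q$. Therefore

$$V(x_k,v_k)-V(x_k,v_{k-1})\le-\frac{\varepsilon f}4-\Big(\frac1{16}-2\varepsilon\kappa\phi_0\Big)P-\Big(\frac23b-2\varepsilon\kappa^{2/3}\Big)f^{1/3}Q.$$

The first bracket is positive by (2.3), and the second is zero. □

**Lemma 2.2.** *For $k\ge j$, we have $V(x_{k+1},v_k)\le V(x_k,v_k)+\varepsilon f_k/8$.*

*Proof.* Again omit the index $k$. Let $D=f_k-f_{k+1}=mhp$, so that $D\ge mp^2$. The difference $V(x_{k+1},v_k)-V(x_k,v_k)$ equals

$$-D+\frac{(1-e^2)p^2}{16}+bp^{4/3}\big(f^{1/3}-e^{4/3}f_{k+1}^{1/3}\big)+\varepsilon ehp-\varepsilon(1-e)p\,x^\top v. \tag{2.7}$$

Since $1-e^2\le6m$, the second term is at most $3D/8$.

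For the third term we use $1-e^{4/3}\le4m$, $\;f^{1/3}-f_{k+1}^{1/3}\le D/f^{2/3}$ and $p^{4/3}\le2f^{2/3}$. They bound it by

$$2bD+4mbf^{1/3}p^{4/3}\le2bD+m\Big(\frac{p^2}8+\frac{p^2}8+152\,b^3f\Big)\le\Big(2b+\frac14\Big)D+152\,\mu_2b^3f,$$

where the first inequality is that of the arithmetic and geometric means.

The fourth term is at most $D/250$, because $\varepsilon\le m/250$. The fifth is at most

$$3m\varepsilon p\sqrt{2\kappa f}\le m\Big(\frac{p^2}4+18\varepsilon^2\kappa f\Big)\le\frac D4+18\mu_2\varepsilon^2\kappa f.$$

The total coefficient of $D$ is $-\frac18+2b+\frac1{250}<0$. By (2.3) and $\mu_2\le1/4$, the expression (2.7) is therefore at most

$$\big(4104\,\mu_2\varepsilon^2\kappa^2+18\,\mu_2\varepsilon\kappa\big)\varepsilon f\le\Big(\frac{4104}{250^2}+\frac9{250}\Big)\varepsilon f\le\frac{\varepsilon f}8.\qquad\square$$

**Theorem 2.3.** *Let $t\ge2$ and $\mu_2\le1/4$, and suppose that (2.1) holds. Then*

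$$f_k\le2\Big(1-\frac\Theta{2400}\Big)^{k-j}f_j\qquad(k\ge j).$$

*In particular, this holds with $j=1$ for every run on a strictly convex quadratic of condition number at most $\kappa$.*

*Proof.* For $k>j$ let $V_k=V(x_k,v_{k-1})$. Lemmas 2.1 and 2.2 and (2.4) give

$$V_{k+1}\le V_k-\frac{\varepsilon f_k}8\le\Big(1-\frac{5\varepsilon}{48}\Big)V_k=\Big(1-\frac\Theta{2400}\Big)V_k.$$

By (2.4) again, $f_k\le\frac32(1-\Theta/2400)^{k-j-1}f_{j+1}$ for $k>j$. Since $f_{j+1}\le f_j$ and $\Theta<1$, the assertion follows. □

**Corollary 2.4.** *Let $t=2$ and $\mu_2=2\mu_1=\kappa^{-2/3}/4$. On a strictly convex quadratic of condition number at most $\kappa$, every run of Algorithm 1.1 reaches $f_k\le\epsilon f_1$ within $O(\kappa^{2/3}\log(2/\epsilon))$ iterations, for $0<\epsilon<1$. The implied constant is absolute.*

*Proof.* Here $\Theta=\kappa^{-2/3}/8$. □

**Remark 2.1.** On a quadratic, the narrow Goldstein interval is cheap to hit, since one trial function value determines $f$ on the whole search line. No attempt has been made to optimize the numerical constants.

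## 3. Linear convergence rate

We now return to general functions satisfying (H).

### 3.1. The case $t\ge2$

**Theorem 3.1.** *If $t\ge2$ and $\mu_2\le1/4$, then $1-R\ge\Theta/9600$.*

*Proof.* By Lemma 1.2, $x_k\to0$ and $|1-e_k-2m_k|\le\mu_1$ for all large $k$. After scaling $f$, condition (2.1) therefore holds for large $j$ with $2\kappa$ in place of $\kappa$. This replacement at most halves $\Theta$. Theorem 2.3 gives $R^2\le1-\Theta/4800$. □

### 3.2. The case $1<t<2$

Now $\rho_k$ may be less than $1$. The slope can then drop at a turn, and the proof of Lemma 2.1 fails. We argue instead that a slowly converging run must eventually point towards the minimizer, after which (1.5) forces the gradient to be large on average.

The first part of this argument needs a counting lemma. Fix an integer $M\ge1$. For a finite set $S\subset\mathbb R$ and $\tau\in S$, call $\ell\in\{2^i:i\in\mathbb Z\}$ a *full scale* of $\tau$ if $(\tau+\ell,\tau+2\ell]$ contains at least $M$ points of $S$. Let $n_S(\tau)$ be the number of full scales of $\tau$.

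**Lemma 3.2.** *Let $\ell_0$ be an integer power of $2$ and let $j\ge0$ be an integer. If the points of $S$ are more than $\ell_0$ apart and $S$ has diameter at most $2^j\ell_0$, then*

$$\sum_{\tau\in S}2^{-n_S(\tau)}\le3M(3/2)^j.$$

*Proof.* Let $U_j$ be the supremum of the sum over all such sets. Then $U_0\le1$.

Let $j\ge1$ and $\ell=2^{j-1}\ell_0$. If $|S|\le M$, the sum is at most $M$. Otherwise remove the $M$ largest points, and let $\tau^*$ be the least of them. The remaining points form two sets,

$$S'=S\cap[\tau^*-\ell,\tau^*),\qquad S''=S\cap(-\infty,\tau^*-\ell),$$

each of diameter at most $\ell$. On $S'$ we have $n_S\ge n_{S'}$. On $S''$ we have $n_S\ge n_{S''}+1$, because the removed points make $\ell$ a full scale in $S$, while it is not one in $S''$.

Hence $U_j\le M+\frac32U_{j-1}$, and so $U_j+2M\le(3/2)^j(1+2M)$. □

In the rest of this subsection, $c$ and $C$ denote positive constants that depend only on $t$ and may change from line to line.

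**Lemma 3.3.** *Let $1<t<2$, let $\kappa$ be sufficiently large in terms of $t$, and let $\kappa^{-1/100}\le\mu_2\le1/4$. Put $T=\lceil\kappa^{0.9}\rceil$ and $N=3T$. Let $f(x)=\frac12x^\top Ax$ with $\kappa^{-1}I\preceq A\preceq I$. Suppose that $f_1=1$ and that (1.1) and (1.2) hold for $1\le k\le N$, with an arbitrary unit vector $v_0$. Then*

$$\sum_{k=1}^Nh_kp_k\ge\frac{cN}{\kappa\mu_2^2}.$$

*Proof.* We may assume that

$$\sum_{k=1}^Nh_kp_k\le\frac N{\kappa\mu_2^2}\le N\kappa^{-0.98}\le C\kappa^{-0.08}. \tag{3.1}$$

Then $1/2\le f_k\le1$ for $k\le N+1$, and Lemmas 1.1 and 1.2 give

$$\|x_k\|^2\le2\kappa,\qquad\kappa^{-1}\le G_k^2\le2,\qquad h_k\ge p_k\ge cG_k,\qquad e_k\ge1-2\mu_2\ge\tfrac12. \tag{3.2}$$

Put $z_k=-x_k^\top v_{k-1}$, so that $|z_k|\le\sqrt{2\kappa}$. The inner product of (1.2) with $x_k$ gives

$$\rho_kz_{k+1}=z_k+\frac{2tf_k-\rho_kh_kG_k}{G_k}\ge z_k+\frac1{2G_k}, \tag{3.3}$$

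because $\rho_kh_kG_k\le Ch_kp_k\le1/2$ by (3.1). In particular, once $z_k$ is nonnegative, all later $z_k$ are positive.

*Case 1: $z_{T+2}\ge0$.* By (3.3), $z_k\ge c$ for $2T<k\le N+1$. For these $k$, the number $Z_k=q_kz_k^\nu$ lies between $c\kappa^{-1/2}$ and $C\kappa^{3/2}$, since $0<\nu<3$ and $q_k=e_{k-1}p_{k-1}$. By (1.5) and (3.3),

$$\frac{Z_{k+1}}{Z_k}\ge e_k\Big(\frac{\rho_kz_{k+1}}{z_k}\Big)^\nu\ge(1-2\mu_2)\Big(1+\frac1{3\sqrt\kappa\,G_k}\Big)^\nu .$$

Take logarithms and sum. Since $\sqrt\kappa\,G_k\ge1$, we get

$$\sum_{k=2T+1}^{N}\frac1{\sqrt\kappa\,G_k}\le C(\mu_2T+\ln\kappa)\le C\mu_2T.$$

Jensen's inequality now gives $\sum_{k=2T+1}^NG_k^2\ge cT/(\kappa\mu_2^2)$. As $h_kp_k\ge cG_k^2$, the lemma follows in this case.

*Case 2: $z_{T+2}<0$.* Then $z_k<0$ for all $k\le T+2$. We derive a contradiction in three steps.

*(a) Each direction is an average of later gradients.* Define

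$$W_T=\frac t{G_{T+1}},\qquad W_k=\rho_{k+1}W_{k+1}+\frac t{G_{k+1}}\quad(1\le k<T).$$

By (3.3), $|z_{k+1}|\ge\rho_{k+1}|z_{k+2}|+1/(2G_{k+1})$ for $k\le T$. Backward induction yields

$$t/G_{k+1}\le W_k\le2t|z_{k+1}|. \tag{3.4}$$

Put $y_k=v_k/W_k$, $\;\chi_k=t/(W_kG_{k+1})$ and $\delta_k=h_kW_k$. Then $\|y_k\|\le2$. For $k<T$ we have $0<\chi_k<1$, and (1.1) and (1.2) become

$$x_{k+1}=x_k+\delta_ky_k,\qquad y_k=\chi_kg_{k+1}+(1-\chi_k)y_{k+1}. \tag{3.5}$$

Let $\tau_k=\delta_1+\dots+\delta_{k-1}$. Since $G_{k+1}\le G_k+h_k\le Ch_k$, (3.2) and (3.4) give $c\le\delta_k\le C\kappa h_kp_k$. By (3.1),

$$\tau_{k+1}-\tau_k\ge c,\qquad\tau_T\le C\kappa^{0.92}. \tag{3.6}$$

Let $K$ be the set of indices $2\le k\le T$ with $G_k^2\le\kappa^{-0.975}$. By (3.1) and (3.2), at most $CN\kappa^{-0.005}$ indices violate this inequality, so $|K|\ge T/2$. By (3.4),

$$\chi_{i-1}\ge\frac1{2|z_i|G_i}\ge\frac{\kappa^{-1/80}}3\qquad(i\in K). \tag{3.7}$$

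We count full scales in the set $S=\{\tau_k:k\in K\}$, with $M=\lceil\kappa^{1/40}\rceil$.

*(b) Each full scale enlarges the gradient.* Fix $k\in K$. Let $g_\lambda$ be the component of $g_k$ in the eigenspace of $A$ for the eigenvalue $\lambda$, and put

$$\Phi(\sigma)=\sum_\lambda\|g_\lambda\|^2\min\{1,\sigma/\lambda\}.$$

This function is nondecreasing and bounded by $G_k^2$, and $\Phi(1/\kappa)=2f_k/\kappa\ge1/\kappa$.

Let $\ell$ be a full scale of $\tau_k$, and let $\sigma=1/(8\ell)$. By (3.6), $\sigma/2\ge1/\kappa$. We claim that

$$\Phi(\sigma)\ge\tfrac{18}{17}\,\Phi(\sigma/2). \tag{3.8}$$

Let $E$ be the orthogonal projector onto the eigenspaces with $\lambda\le\sigma$. Put $\gamma=\|Eg_k\|$ and $H=\Phi(\sigma)-\gamma^2$. Since $\Phi(\sigma/2)\le\gamma^2+H/2$, it suffices to prove $H\ge\gamma^2/8$. If $\gamma<36\kappa^{-2}$, this follows from $\Phi(\sigma)\ge1/\kappa$. So assume $\gamma\ge36\kappa^{-2}$.

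Let $i_1$ and $i_2$ be the least and greatest $i\in K$ with $\ell<\tau_i-\tau_k\le2\ell$. For $k\le i\le i_2$ put

$$\Pi_i=\prod_{l=i}^{i_2-1}(1-\chi_l).$$

These numbers increase with $i$. By (3.7),

$$\Pi_{i_1}\le\exp\big(-(M-1)\kappa^{-1/80}/3\big)\le\kappa^{-2}.$$

Iterating (3.5) gives the convex combination

$$y_i=\sum_{l=i}^{i_2-1}\Big(\frac{\Pi_i}{\Pi_l}-\frac{\Pi_i}{\Pi_{l+1}}\Big)g_{l+1}+\Pi_iy_{i_2}.$$

Since $g_{l+1}-g_l=\delta_lAy_l$, it follows that

$$y_i-g_k=\sum_{l=k}^{i_2-1}\theta_{il}\,\delta_lAy_l+\Pi_i(y_{i_2}-g_k),\qquad\theta_{il}=\min\Big\{1,\frac{\Pi_i}{\Pi_l}\Big\}-\Pi_i\ge0.$$

Put $B_i=\gamma+4\Pi_i$ and $X=\max_{k\le i\le i_2}\|Ey_i\|/B_i$. We have

$$\theta_{il}B_l\le B_i,\qquad\|EAy_l\|\le\sigma\|Ey_l\|,\qquad\sigma(\tau_{i_2}-\tau_k)\le\tfrac14,\qquad\|y_{i_2}-g_k\|\le4.$$

Hence $\|E(y_i-g_k)\|\le XB_i/4+4\Pi_i$. This implies $X\le1+X/4$, so $X\le4/3$. For $k\le i<i_1$ we conclude that

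$$\|E(y_i-g_k)\|\le\gamma/3+6\kappa^{-2}\le\gamma/2,$$

and therefore $(Eg_k)^\top y_i\ge\gamma^2/2$.

The function $F(x)=\frac12x^\top EAx$ is convex, and $F(x_{i_1})\le f_{i_1}\le f_k$. Thus

$$4\ell H=f_k-F(x_k)\ge F(x_{i_1})-F(x_k)\ge\sum_{i=k}^{i_1-1}\delta_i(Eg_k)^\top y_i\ge\frac{\ell\gamma^2}2.$$

This proves $H\ge\gamma^2/8$, and hence (3.8).

*(c) Counting.* Distinct full scales give intervals $[\sigma/2,\sigma]\subset[1/\kappa,\infty)$ with disjoint interiors. By (3.8), every $k\in K$ satisfies

$$(18/17)^{n_S(\tau_k)}\le\kappa G_k^2\le\kappa^{1/40}.$$

Since $\ln(18/17)\ge1/18$, we get $n_S(\tau_k)\le0.45\ln\kappa$, and so $2^{n_S(\tau_k)}\le\kappa^{0.312}$. Now apply Lemma 3.2, using (3.6) and $\log_2(3/2)<0.6$:

$$\tfrac12\kappa^{0.588}\le|K|\,\kappa^{-0.312}\le CM\big(\kappa^{0.92}\big)^{0.6}\le C\kappa^{0.577}.$$

This is false for large $\kappa$, so Case 2 does not occur. □

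**Theorem 3.4.** *For each $t\in(1,2)$ there are $c(t)>0$ and $\kappa_0(t)$ such that, whenever $\kappa\ge\kappa_0(t)$ and $\kappa^{-1/100}\le\mu_2\le1/4$,*

$$1-R\ge\frac{c(t)\,\mu_1}{\kappa\mu_2^2}.$$

*If also $\mu_2\le2\mu_1$, the right side is at least $c(t)\Theta/2$.*

*Proof.* Scale $f$ so that $A=\nabla^2f(0)$ has its spectrum in $[1/\kappa,1]$. Take $N$ and $c\le1$ from Lemma 3.3, and put $\Delta=c\mu_1N/(\kappa\mu_2^2)$. For large $\kappa$ we have $\Delta\le1/2$. We claim that

$$\limsup_{j\to\infty}f_{j+N}/f_j\le1-\Delta.$$

Suppose instead that the ratio tends to a larger limit along a subsequence. Divide $x_j,\dots,x_{j+N}$ and the corresponding step lengths by $\sqrt{f_j}$. Along a further subsequence these bounded quantities converge, as do the corresponding $v_k$ and $m_k$.

As $s\to0$, the functions $y\mapsto s^{-2}f(sy)$ and their gradients converge to $\frac12y^\top Ay$ and $Ay$, uniformly on bounded sets. The limit points are nonzero, because their function values exceed $1/2$. The limit step lengths are positive by Lemma 1.2 and (1.4). Hence (1.1) and (1.2) pass to the limit.

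We obtain a sequence as in Lemma 3.3 whose final function value exceeds $1-\Delta$. But that lemma and (1.1) show that the total decrease is at least $\Delta$. This proves the claim, and so $R\le(1-\Delta)^{1/(2N)}\le1-\Delta/(2N)$. □

## 4. Worst-case examples

Two exactly solvable problems show that $\Theta$ cannot be improved. In this section $t>1$ and $0<\mu_1<\mu_2<1$ are arbitrary.

**Problem 4.1.** Let $f(x)=x^2/2$ on $\mathbb R$, and fix $m\in[\mu_1,\mu_2]$. The choice $m_k=m$ gives $x_{k+1}=-(1-2m)x_k$. Hence

$$R\ge|1-2m|\qquad\text{for every }m\in[\mu_1,\mu_2]. \tag{4.1}$$

The second problem is a version, with memory, of the classical zigzag of steepest descent [15].

**Problem 4.2.** Let $r,s\in(0,1)$ with $1/(t+1)\le s\le1/(t-1)$. On $\mathbb R^2$ put

$$J=\operatorname{diag}(-1,1),\qquad A=(I-rJ)(I-sJ),\qquad F(x)=\tfrac12x^\top Ax.$$

The condition number of $A$ is $\dfrac{(1+r)(1+s)}{(1-r)(1-s)}$. Define

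$$\eta=\frac{1-(t^2-1)s^2}{2s}\in[-1,1],\qquad\Xi(s)=\frac{s-\eta}{1-s\eta}.$$

**Lemma 4.1.** *Suppose that $m=(1-r\,\Xi(s))/2$ lies in $[\mu_1,\mu_2]$. Then there are a function $f$ satisfying (H) and an infinite run of Algorithm 1.1 with $x_{k+1}=rJx_k$ for all $k\ge2$. The function $f$ equals $F$ on a ball about $0$ that contains all iterates after the first.*

*Proof.* Choose a unit vector $v$ with $v^\top Jv=\eta$, and let $x=(rJ-I)^{-1}v$. Then

$$Ax=sJv-v,\qquad\|Ax\|^2=1+s^2-2s\eta=t^2s^2.$$

Suppose that the method, applied to $F$, has $x_k=x$ and $v_{k-1}=Jv$. Then $d_k=-Ax+sJv=v$, and the step $\alpha_k=1$ gives $x_{k+1}=rJx$. Moreover $p_k=1-s\eta$ and $q_{k+1}=r(s-\eta)$. By Lemma 1.2, $m_k=m$, so the step is admissible. The new pair $(rJx,v)$ is obtained from $(x,Jv)$ by the reflection $J$ and a scaling of the point. Hence the pattern repeats forever.

It remains to enter this pattern with a first step along $-g_1$. Fix $h>3\|x\|/(1-m)$ and let $x_1=x-hJv$. For large $G>0$ put

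$$w=-GJv-Ax_1,\qquad a_0=3\|w\|\,\|x\|,\qquad a_1=w^\top(x_1-x),\qquad B=mhG+F(x)-F(x_1).$$

As $G\to\infty$, we have $B/G\to mh$ and $(a_1-a_0)/G\to h-3\|x\|$. So $0<B<a_1-a_0$ for large $G$.

Let $\psi$ vanish on $(-\infty,a_0]$, and let $\psi''$ be a continuous probability density supported in $(a_0,a_1)$ with mean $a_1-B$. Then $\psi$ is convex, $\psi'(a_1)=1$ and $\psi(a_1)=B$. The function

$$f(y)=F(y)+\psi\big(w^\top(y-x)\big)$$

satisfies (H) and equals $F$ for $\|y\|\le2\|x\|$. Also $g(x_1)=-GJv$ and $f(x_1)-f(x)=mhG$. Thus $x_2=x$ is an admissible second iterate, with $v_1=Jv$. □

**Theorem 4.2.** *For all $t>1$, $0<\mu_1<\mu_2<1$ and $\kappa\ge1$, we have $1-R\le48\,\Theta$.*

*Proof.* By (4.1), $1-R\le2\mu_1$. This proves the theorem if $\mu_1<24/(\kappa\omega)$. So assume $24/(\kappa\omega)\le\mu_1$.

In Problem 4.2 we have $1-s\eta\ge1/2$ and

$$1+\eta=\frac{(1-(t-1)s)(1+(t+1)s)}{2s}\le(t+1)\big(1-(t-1)s\big).$$

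Therefore

$$1-\Xi(s)=\frac{(1-s)(1+\eta)}{1-s\eta}\le2(t+1)(1-s)\big(1-(t-1)s\big). \tag{4.2}$$

Let $s_0=1/(t+1)$, so that $\Xi(s_0)=-1$, and let

$$s_1=\begin{cases}1-\mu_2/6,&t<2,\\ \min\{1/(t-1),\ 1-\sqrt{\mu_2}/4\},&t\ge2.\end{cases}$$

Then $s_0<s_1$, every $s\in[s_0,s_1]$ is allowed in Problem 4.2, and $1-s_1\ge\omega/6$.

We also have $\Xi(s_1)\ge1-\mu_2$. This is immediate from (4.2) if $t<2$ or $s_1=1/(t-1)$. In the remaining case $2\le t\le7/3$, and (4.2) gives $1-\Xi(s_1)\le\frac{20}3(1-s_1)^2\le\mu_2$.

For $s\in[s_0,s_1]$ put

$$\Gamma=\frac{1+s}{1-s},\qquad r(s)=\frac{\kappa-\Gamma}{\kappa+\Gamma}. \tag{4.3}$$

Then $r(s)\ge1-24/(\kappa\omega)\ge1-\mu_1>0$, and $A$ has condition number $\kappa$. Let $e=1-\mu_1-\mu_2$, which corresponds to $m=(\mu_1+\mu_2)/2$. We have $r(s_1)\Xi(s_1)\ge e$.

If $-r(s_0)\le e$, then by continuity $r(s)\Xi(s)=e$ for some $s\in[s_0,s_1]$, and Lemma 4.1 gives $R\ge r(s)$. Otherwise (4.1) gives $R\ge|e|>r(s_0)$. In both cases $1-R\le24/(\kappa\omega)=24\,\Theta$. □

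**Corollary 4.3.** *Fix $t>1$ and let $\kappa\to\infty$. The supremum of $1-R$ over $0<\mu_1<\mu_2<1$ has exact order $\kappa^{-1}$ if $t>2$, and exact order $\kappa^{-2/3}$ if $t=2$. If $t<2$, it is at least a positive multiple of $\kappa^{-0.99}$.*

*Proof.* The upper bounds follow from Theorem 4.2, because $\Theta\le1/(\kappa\phi_0)$ for $t>2$ and $\Theta\le\kappa^{-2/3}$ for $t=2$, whatever $\mu_1$ and $\mu_2$ are.

For the lower bounds take $\mu_1=\mu_2/2$. Use Theorem 3.1 with $\mu_2=1/4$ if $t>2$, and with $\mu_2=\kappa^{-2/3}/4$ if $t=2$. Use Theorem 3.4 with $\mu_2=\kappa^{-1/100}$ if $t<2$. □

By (4.3), the run of Lemma 4.1 has the worst-case rate of steepest descent for the condition number $\kappa/\Gamma$. As $\kappa\to\infty$ with $s$ fixed, its Goldstein ratio tends to

$$m=\frac{1-\Xi(s)}2=\frac{4\Gamma^2-t^2(\Gamma-1)^2}{(\Gamma-1)\big(4\Gamma+t^2(\Gamma-1)^2\big)}. \tag{4.4}$$

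Table 1 illustrates the three regimes. Its entries are solutions of (4.4) to two significant digits, not results of computer experiments.

**Table 1.** The gain $\Gamma$ on Problem 4.2 for large $\kappa$

| $m$ | $t=1.5$ | $t=2$ | $t=3$ |
|---|---|---|---|
| $10^{-1}$ | 11 | 5.2 | 2.5 |
| $10^{-2}$ | 81 | 15 | 2.9 |
| $10^{-3}$ | 780 | 45 | 3.0 |
| $10^{-4}$ | 7800 | 140 | 3.0 |

## 5. Conclusions

The value $t=2$, which Sun and Liu used in their experiments, is the largest fixed $t$ for which their method can save a power of the condition number under the Goldstein line search. At this value the best worst-case order is exactly $\kappa^{2/3}$, and it is attained with Goldstein constants of order $\kappa^{-2/3}$. The guarantee covers every admissible sequence of steps and needs no restarts.

The tuning uses a bound on $\kappa$, and for nonquadratic functions the rates are asymptotic. For $1<t<2$ we have found the exact order of $1-R$ only for large $\kappa$ and comparable Goldstein constants with $\kappa^{-1/100}\le\mu_2\le1/4$. The best exponent for these $t$, and in particular whether it is smaller or larger than $2/3$, remains open.
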